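# Bregman projections for the split feasibility problem with multiple output sets: Sharp rates of strong convergence under Hölder conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a consistent split feasibility problem with multiple output sets can be solved in Hilbert spaces by Bregman projections. For differentiable generating functions that have surjective gradients and are strongly convex on the constraint sets, we give a restarted inertial algorithm that converges strongly to the Bregman projection $u^*$ of the initial point onto the solution set. Suppose in addition that the problem satisfies a Hölder stability condition of order $p\in(0,1]$, and that the generating functions of the output spaces have $\nu$-Hölder gradients near the images of $u^*$, where $\nu\in[0,1]$ and $\nu=0$ is no restriction. Then $\|x^k-u^*\|=O(k^{-2p/(4-p(1+\nu))})$. The algorithm uses neither $p$, $\nu$ nor the operator norms. For every pair $(p,\nu)$, this order is worst-case optimal in infinite dimensions among deterministic methods that access the output sets only through Bregman projections.

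*Key words and phrases:* split feasibility problem; Bregman projection; inertial method; rate of convergence; lower complexity bound.

*2020 Mathematics Subject Classification:* 47J25; 65K10; 90C25; 90C60.

## 1. Introduction

For $j=0,1,\dots,N$, let $\mathcal C_j$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H_j$, and let $\mathcal F_j:\mathcal H_0\to\mathcal H_j$ be bounded and linear, with $\mathcal F_0=I$. The split feasibility problem with multiple output sets (SFP-MOS) [17] asks for a point of

$$\Omega:=\{x\in\mathcal H_0\mid \mathcal F_jx\in\mathcal C_j,\ j=0,1,\dots,N\}.$$

The case $N=1$ is the split feasibility problem of Censor and Elfving [5], for which the classical method is Byrne's CQ algorithm [4].

Several authors have replaced the metric projections in this method by Bregman projections [3]; see [6,7,9,10]. Our starting point is the inertial Halpern-type algorithm of Ly [11], in which each $\mathcal H_j$ carries its own generating function $g_j$. These functions are finite, strongly convex and Legendre, and they are bounded and uniformly Fréchet differentiable on bounded sets. Their gradients need not be Lipschitz continuous. The main result [11, Theorem 3.1] states that the iterates converge strongly to $u^*=P^{g_0}_\Omega(x^0)$. It gives no rate.

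Rates are known when metric projections are available. If a Lagrange multiplier exists, the fast dual method of Beck and Teboulle [2] gives $\|x^k-u^*\|=O(1/k)$, and the penalty method of Tran-Dinh [18] gives infeasibility $O(1/k^2)$. See [21] for a Dykstra-type method and [12,15] for lower bounds in Euclidean models.

Less is known in the Bregman setting. The restarted smoothing method of [19] has rate $O(1/k)$ for objective values and infeasibility under a Slater condition. Pinto and Pischke [16] give a quantitative analysis of Dykstra's algorithm with Bregman projections. Dey, Gibali and Reich [6] obtain linear convergence for a proximity function method under quadratic growth. To our knowledge, the effect of a non-Lipschitz gradient on the best possible speed of convergence to $u^*$ has not been determined.

We determine it here. Our results are the following.

1. Under weaker assumptions than those of [11], a new algorithm converges strongly to the same point $u^*$, with feasibility residual $o(1/k)$. Gâteaux differentiability suffices, and $g_j$ has to be strongly convex only on $\mathcal C_j$. Each iteration uses one Bregman projection onto each output set.

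2. Under the stability condition $(\mathrm R_p)$ and the Hölder condition $(\mathrm H_\nu)$ of Section 3, the same algorithm satisfies
$$\|x^k-u^*\|=O\big(k^{-\frac{2p}{4-p(1+\nu)}}\big).$$
If a multiplier exists, then $p=1$ and the rate is $O(k^{-2/(3-\nu)})$. It is then $O(k^{-2/3})$ for all the generating functions admitted in [11].

3. For all $p\in(0,1]$ and $\nu\in[0,1]$, no deterministic method based on these projections has a better worst-case order in infinite dimensions. Thus, for $\nu<1$, Bregman projections can be polynomially less efficient than metric projections onto the same sets.

The inner iteration of our algorithm is Nesterov's estimate function method with backtracking [13,14]. Combining acceleration with a quadratic penalty or with restarts follows [8,18,19]. The ingredient we add is a stopping certificate built from the normal vectors that Bregman projections supply, together with an estimate for it (Lemma 3.4) that makes the restarts adapt to $p$ and $\nu$. The lower bound uses Nemirovsky's rotation argument [12] and a classical Blaschke product estimate from rational approximation (cf. [20]).

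Section 2 collects the tools. Section 3 contains the algorithm and the upper and lower bounds. Section 4 gives examples and a comparison with the algorithm of [11].

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space and $\mathcal C\subseteq\mathcal H$ a nonempty closed convex set. We write $P_{\mathcal C}$ for the metric projection and $\mathbb B(y,r)$ for a closed ball. The standard facts below can be found in [1].

A function $\varphi$ is *$\sigma$-strongly convex on $\mathcal C$* if $\varphi-\frac\sigma2\|\cdot\|^2$ is finite and convex on $\mathcal C$. If $\varphi$ is also lower semicontinuous, it has a unique minimizer $\bar x$ on $\mathcal C$, and

$$\varphi(x)\ge\varphi(\bar x)+\tfrac\sigma2\|x-\bar x\|^2,\quad x\in\mathcal C. \tag{2.1}$$

Let $g:\mathcal H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Then $g$ is locally Lipschitz on $\operatorname{int}\operatorname{dom}g$. If it is Gâteaux differentiable there, its Bregman distance is

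$$D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle,\quad x\in\mathcal H,\ y\in\operatorname{int}\operatorname{dom}g.$$

Suppose that $\mathcal C\subseteq\operatorname{int}\operatorname{dom}g$ and that $g$ is strongly convex on $\mathcal C$. The Bregman projection $P^g_{\mathcal C}(w)$ is the minimizer of $D_g(\cdot,w)$ on $\mathcal C$. We write it in dual coordinates:

$$\Pi^g_{\mathcal C}(\xi):=\arg\min_{y\in\mathcal C}\{g(y)-\langle\xi,y\rangle\},\qquad P^g_{\mathcal C}(w)=\Pi^g_{\mathcal C}(\nabla g(w)).$$

If $\nabla g$ is surjective, each evaluation of $\Pi^g_{\mathcal C}$ is therefore one Bregman projection. The point $v=\Pi^g_{\mathcal C}(\xi)$ is characterized by $v\in\mathcal C$ and

$$\langle\xi-\nabla g(v),y-v\rangle\le0,\quad y\in\mathcal C. \tag{2.2}$$

For the lower bound, let $E$ be the real $L^2$ space of the probability measure $\frac{d\zeta}{\pi(1+\zeta^2)}$ on $\mathbb R$.

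**Lemma 2.1.** *Let $k\ge1$, $\kappa>0$ and $\omega_1,\dots,\omega_k\ge\kappa$. Put*

$$\theta(\zeta):=\kappa\,\frac{1+\zeta^2}{36k^2+\zeta^2},\qquad Q(t):=\prod_{l=1}^k(t+\omega_l).$$

*If $P$ is a real polynomial of degree at most $k$ with $P(0)=Q(0)$, then $\|P(\theta)/Q(\theta)\|_E\ge1/2$.*

**Proof.** Multiplying numerator and denominator by $(36k^2+\zeta^2)^k$ gives

$$\frac{P(\theta(\zeta))}{Q(\theta(\zeta))}=\frac{\widetilde P(\zeta^2)}{\prod_l(\zeta^2+\alpha_l^2)},\qquad \alpha_l:=\Big(\frac{\kappa+36k^2\omega_l}{\kappa+\omega_l}\Big)^{1/2}\ge\sqrt{18}\,k,$$

where $\deg\widetilde P\le k$. Since $\theta(\mathrm i)=0$, we have $\widetilde P(-1)=\prod_l(\alpha_l^2-1)$.

The rational function $H(\zeta):=\widetilde P(\zeta^2)/\prod_l(\zeta+\mathrm i\alpha_l)^2$ is bounded and holomorphic on the closed upper half-plane, and $|H|=|P(\theta)/Q(\theta)|$ on $\mathbb R$. The Poisson formula at $\mathrm i$ and the Cauchy–Schwarz inequality yield

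$$\Big\|\frac{P(\theta)}{Q(\theta)}\Big\|_E\ge|H(\mathrm i)|=\prod_{l=1}^k\frac{\alpha_l-1}{\alpha_l+1}\ge1-\sum_{l=1}^k\frac2{\alpha_l}\ge1-\frac2{\sqrt{18}}>\frac12.\qquad\blacksquare$$

## 3. The algorithm and convergence analysis

We work under the following assumptions.

**(A1)** $\mathcal F_0=I$, and $\mathcal F_j:\mathcal H_0\to\mathcal H_j$ is bounded and linear for $j=1,\dots,N$.

**(A2)** Each $g_j:\mathcal H_j\to(-\infty,+\infty]$ is proper, convex, lower semicontinuous and Gâteaux differentiable on $\operatorname{int}\operatorname{dom}g_j\supseteq\mathcal C_j$, and its gradient maps onto $\mathcal H_j$. For some $\sigma>0$, each $g_j$ is $\sigma$-strongly convex on $\mathcal C_j$. The initial point $x^0$ lies in $\operatorname{int}\operatorname{dom}g_0$.

**(A3)** $\Omega\ne\emptyset$.

The functions admitted in [11] satisfy (A2). Their gradients are surjective because $g_j-\langle\xi,\cdot\rangle$ attains its minimum for every $\xi$.

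We group the output data as follows:

$$\mathcal Y:=\prod_{j=1}^N\mathcal H_j,\quad \mathcal C:=\prod_{j=1}^N\mathcal C_j,\quad \mathcal Fx:=(\mathcal F_jx)_{j=1}^N,\quad G(y):=\sum_{j=1}^Ng_j(y_j).$$

The map $\Pi:=\Pi^G_{\mathcal C}$ acts componentwise. Put

$$h:=D_{g_0}(\cdot,x^0),\quad u^*:=P^{g_0}_\Omega(x^0),\quad h^*:=h(u^*),\quad \operatorname{res}(x):=\operatorname{dist}(\mathcal Fx,\mathcal C).$$

For $\lambda\in\mathcal Y$, the minimizer of $h+\langle\lambda,\mathcal F\cdot\rangle$ on $\mathcal C_0$ and the minimum value are

$$x(\lambda):=\Pi^{g_0}_{\mathcal C_0}\big(\nabla g_0(x^0)-\mathcal F^*\lambda\big),\qquad m(\lambda):=h(x(\lambda))+\langle\lambda,\mathcal Fx(\lambda)\rangle.$$

The sensitivity of the problem to violations of the output constraints is measured by

$$\beta(t):=\sup\{h^*-h(x)\mid x\in\mathcal C_0,\ \operatorname{res}(x)\le t\}\in[0,h^*],\quad t\ge0.$$

The rates involve two further conditions, with $p\in(0,1]$ and $\nu\in[0,1]$.

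**(R$_p$)** There is $\Lambda>0$ such that $\beta(t)\le\Lambda t^p$ for all $t>0$.

**(H$_\nu$)** There are $M,R>0$ such that $\mathbb B(\mathcal Fu^*,R)\subseteq\operatorname{int}\operatorname{dom}G$ and $\|\nabla G(y)-\nabla G(\bar y)\|\le M\|y-\bar y\|^\nu$ for distinct $y,\bar y$ in this ball.

**Remark 3.1.** 1. Condition $(\mathrm H_0)$ always holds, because $G$ is Lipschitz near $\mathcal Fu^*$. No Hölder condition is imposed on $\nabla g_0$.

2. Suppose that a multiplier exists, that is, $u^*=x(\lambda^*)$ for some $\lambda^*$ normal to $\mathcal C$ at $\mathcal Fu^*$. Then $h^*-h(x)\le\langle\lambda^*,\mathcal Fx-\mathcal Fu^*\rangle\le\|\lambda^*\|\operatorname{res}(x)$ on $\mathcal C_0$, so $(\mathrm R_1)$ holds.

3. Convexity and the optimality of $u^*$ give $h^*-h(x)\le\langle\nabla h(u^*),P_\Omega x-x\rangle$. Hence $(\mathrm R_p)$ follows from an error bound $\operatorname{dist}(x,\Omega)\le c\operatorname{res}(x)^p$ on the bounded set $\{x\in\mathcal C_0\mid h(x)\le h^*\}$. In finite dimensions, such a bound holds with $p=1$ for polyhedra (Hoffman's bound) and with some $p$ for semialgebraic sets (the Łojasiewicz inequality).

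For $z=(x,y)\in\mathcal Z:=\mathcal C_0\times\mathcal C$ and $\rho\ge1$, let

$$Kz:=\mathcal Fx-y,\qquad\Phi_\rho(z):=h(x)+\tfrac\rho2\|Kz\|^2.$$

A *cut* is a pair $(\lambda,b)\in\mathcal Y\times\mathbb R$ with $\langle\lambda,y\rangle\le b$ for all $y\in\mathcal C$. A point of $\mathcal Z$ and a cut determine the computable duality gap

$$\Gamma_\rho(z;\lambda,b):=\Phi_\rho(z)-m(\lambda)+b+\frac{\|\lambda\|^2}{2\rho}. \tag{3.1}$$

The algorithm runs in cycles. Each cycle reduces this gap and then either halves a tolerance $t$ or doubles $\rho$.

**Algorithm 3.1.**

**Initialization:** Set $z=(x(0),\Pi(0))$, $(\lambda,b)=(0,0)$, $\rho=L=1$, $t=t_0:=1+\|Kz\|$ and $k=0$.

**Step 1** (new cycle). Store $\hat z=(\hat x,\hat y):=z$, $(\hat\lambda,\hat b):=(\lambda,b)$ and $\hat\Gamma:=\Gamma_\rho(\hat z;\hat\lambda,\hat b)$. Set

$$A=1,\qquad\mu=0,\qquad q=\frac{\|\hat\lambda\|^2}{2\rho},\qquad v=(x(\hat\lambda),\hat y).$$

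During the cycle, the triple $(A,\mu,q)$ represents the function

$$\psi(x,y):=Ah(x)+\langle\hat\lambda+\mu,\mathcal Fx\rangle-\langle\mu,y\rangle+D_G(y,\hat y)-\hat b-q. \tag{3.2}$$

**Step 2** (inertial trial). Increase $k$ by one and set $x^k:=\hat x$. Let $a>0$ solve $\rho La^2=A+a$, and compute

$$\begin{aligned}
&A^+=A+a,\qquad w=\frac{Az+av}{A^+},\qquad \mu^+=\mu+a\rho Kw,\qquad q^+=q+\frac{a\rho}2\|Kw\|^2,\\
&v^+=\Big(x\Big(\frac{\hat\lambda+\mu^+}{A^+}\Big),\ \Pi\big(\nabla G(\hat y)+\mu^+\big)\Big),\qquad z^+=\frac{Az+av^+}{A^+}.
\end{aligned}$$

**Step 3** (step size test). Let $\psi^+$ be the function represented by $(A^+,\mu^+,q^+)$. If $A^+\Phi_\rho(z^+)>\psi^+(v^+)+\hat\Gamma$, reject the trial, double $L$ and return to Step 2. Otherwise accept it by setting $(A,\mu,q,v,z):=(A^+,\mu^+,q^+,v^+,z^+)$.

**Step 4** (certificate). Write $v=(v_x,v_y)$ and set

$$n=\mu+\nabla G(\hat y)-\nabla G(v_y),\qquad\lambda=\frac{\hat\lambda+n}A,\qquad b=\frac{\hat b+\langle n,v_y\rangle}A.$$

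If $\Gamma_\rho(z;\lambda,b)>\rho t^2/72$, return to Step 2.

**Step 5** (end of the cycle). If $\|Kz\|\le t/3$, halve $t$. Otherwise double $\rho$. Return to Step 1.

The index $k$ counts all trials, including rejected ones. A trial needs one Bregman projection onto each output set, at most two onto $\mathcal C_0$, and a bounded number of evaluations of $\mathcal F_j$, $\mathcal F_j^*$, $g_j$ and $\nabla g_j$.

By construction, $z,v,w\in\mathcal Z$, and $v$ minimizes $\psi$ on $\mathcal Z$. By (2.2),

$$\langle n,y-v_y\rangle\le0,\quad y\in\mathcal C, \tag{3.3}$$

so, by induction, every pair $(\lambda,b)$ produced is a cut.

Assumptions (A1)–(A3) are in force in the following five lemmas.

**Lemma 3.1.** *The function $\beta$ is nondecreasing, $\beta(t)\le2\beta(t/2)$, and $\beta(t)\to0$ as $t\downarrow0$.*

**Proof.** Monotonicity is clear. If $x\in\mathcal C_0$ and $\operatorname{res}(x)\le t$, then $x'=(x+u^*)/2$ satisfies $\operatorname{res}(x')\le t/2$ and $h^*-h(x')\ge(h^*-h(x))/2$. This proves the second claim.

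If the third claim failed, there would be $\varepsilon>0$ and points $x_i\in\mathcal C_0$ with $\operatorname{res}(x_i)\to0$ and $h(x_i)\le h^*-\varepsilon$. These points are bounded by (2.1). By weak lower semicontinuity, a weak cluster point $\bar x$ lies in $\Omega$ and satisfies $h(\bar x)\le h^*-\varepsilon$, which is impossible. ∎

Let $x_\rho$ minimize $h+\frac\rho2\operatorname{res}^2$ on $\mathcal C_0$, and put

$$y_\rho:=P_{\mathcal C}\mathcal Fx_\rho,\quad z_\rho:=(x_\rho,y_\rho),\quad r_\rho:=\|Kz_\rho\|,\quad\chi:=\big(2+2\|\mathcal F\|^2/\sigma\big)^{1/2}.$$

Then $z_\rho$ minimizes $\Phi_\rho$ on $\mathcal Z$. These objects are used only in the analysis.

**Lemma 3.2.** *Let $\rho\ge1$ and $z=(x,y)\in\mathcal Z$, let $(\lambda,b)$ be a cut, and put $\Gamma=\Gamma_\rho(z;\lambda,b)$. Then*

$$\sigma\|x-x_\rho\|^2+\rho\|Kz-Kz_\rho\|^2\le2\Gamma, \tag{3.4}$$

$$\|y-y_\rho\|\le\chi\sqrt\Gamma,\qquad\|\mathcal Fx(\lambda)-\lambda/\rho-y_\rho\|\le\chi\sqrt\Gamma. \tag{3.5}$$

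*Moreover, $r_{2\rho}\le r_\rho$ and*

$$\tfrac\sigma2\|u^*-x_\rho\|^2+\rho r_\rho^2\le\beta(r_\rho),\qquad\|\mathcal Fu^*-y_\rho\|\le\chi\sqrt{\beta(r_\rho)}. \tag{3.6}$$

**Proof.** Definition (3.1) can be rearranged as

$$\Gamma=\big[h(x)+\langle\lambda,\mathcal Fx\rangle-m(\lambda)\big]+\big[b-\langle\lambda,y\rangle\big]+\frac{\|\rho Kz-\lambda\|^2}{2\rho}. \tag{3.7}$$

The first bracket is at least $\frac\sigma2\|x-x(\lambda)\|^2$ by (2.1), and the second is nonnegative.

Put $\lambda_\rho=\rho Kz_\rho$ and $b_\rho=\langle\lambda_\rho,y_\rho\rangle$. This pair is a cut, since $y_\rho=P_{\mathcal C}\mathcal Fx_\rho$. The gradient of $\frac\rho2\operatorname{res}^2$ at $x_\rho$ is $\mathcal F^*\lambda_\rho$, so the optimality condition for $x_\rho$ and (2.2) give $x_\rho=x(\lambda_\rho)$. Thus $\Gamma_\rho(z_\rho;\lambda_\rho,b_\rho)=0$.

Since (3.1) is a function of $z$ plus a function of the cut, it follows that

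$$\Gamma=\Gamma_\rho(z;\lambda_\rho,b_\rho)+\Gamma_\rho(z_\rho;\lambda,b).$$

Applying (3.7) to the two summands gives (3.4) and

$$\sigma\|x(\lambda)-x_\rho\|^2+\|\lambda-\lambda_\rho\|^2/\rho\le2\Gamma.$$

Now (3.5) follows from the Cauchy–Schwarz inequality, $\rho\ge1$, and the identities

$$y-y_\rho=\mathcal F(x-x_\rho)-(Kz-Kz_\rho),\qquad\mathcal Fx(\lambda)-\frac\lambda\rho-y_\rho=\mathcal F(x(\lambda)-x_\rho)-\frac{\lambda-\lambda_\rho}\rho.$$

For $z^*=(u^*,\mathcal Fu^*)$ we have

$$\Gamma_\rho(z^*;\lambda_\rho,b_\rho)=\Phi_\rho(z^*)-\Phi_\rho(z_\rho)\le\beta(r_\rho)-\tfrac\rho2r_\rho^2.$$

Hence (3.4) and (3.5) imply (3.6). Finally, adding $\Phi_\rho(z_\rho)\le\Phi_\rho(z_{2\rho})$ and $\Phi_{2\rho}(z_{2\rho})\le\Phi_{2\rho}(z_\rho)$ gives $r_{2\rho}\le r_\rho$. ∎

**Lemma 3.3.** *Put $\bar L:=\max\{1,2(1+\|\mathcal F\|^2)/\sigma\}$. Then $L\le\bar L$ throughout, and at most $\log_2\bar L$ trials are rejected in the whole run. After $i\ge0$ accepted trials of a cycle,*

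$$A\Phi_\rho(z)\le\psi(v)+\hat\Gamma,\qquad q\ge\frac{\|\hat\lambda+\mu\|^2}{2\rho A},\qquad\sqrt A\ge1+\frac i{2\sqrt{\rho\bar L}}, \tag{3.8}$$

$$\psi(x,y)\le A\Phi_\rho(x,y)+D_G(y,\hat y),\quad(x,y)\in\mathcal Z. \tag{3.9}$$

**Proof.** The first inequality in (3.8) is an equality in Step 1, and Step 3 preserves it. The second is Jensen's inequality for the vectors $\hat\lambda$ and $\rho Kw$, whose weights $1$ and $a$ add up to $A$.

In Step 1, (3.9) follows from $\hat b\ge\langle\hat\lambda,y\rangle$ and Young's inequality. It is preserved because $\psi^+=\psi+a\ell$, where

$$\ell(x,y):=h(x)+\rho\langle Kw,K(x,y)\rangle-\tfrac\rho2\|Kw\|^2=\Phi_\rho(x,y)-\tfrac\rho2\|K(x,y)-Kw\|^2.$$

The function $\ell$ is convex, and $\psi$ is $\sigma$-strongly convex on $\mathcal Z$ because $A\ge1$. Using (2.1), $z^+-w=a(v^+-v)/A^+$ and $\rho a^2/A^+=1/L$, we obtain

$$\begin{aligned}
\psi^+(v^+)+\hat\Gamma&\ge A\Phi_\rho(z)+a\ell(v^+)+\tfrac\sigma2\|v^+-v\|^2\\
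&\ge A^+\ell(z^+)+\tfrac\sigma2\|v^+-v\|^2\\
&=A^+\Phi_\rho(z^+)-\tfrac1{2L}\|K(v^+-v)\|^2+\tfrac\sigma2\|v^+-v\|^2.
\end{aligned}$$

Since $\|K\|^2\le1+\|\mathcal F\|^2$, every trial with $L\ge(1+\|\mathcal F\|^2)/\sigma$ is accepted. This proves the claims about $L$ and the rejections. The last inequality in (3.8) follows from

$$\sqrt{A^+}-\sqrt A\ge\frac a{2\sqrt{A^+}}=\frac1{2\sqrt{\rho L}}.\qquad\blacksquare$$

The next lemma is the main step. It controls the certificate through the values of $G$ on a small ball, although $v_y$ may lie outside that ball.

**Lemma 3.4.** *Consider a cycle, and let $d>0$ be such that*

$$\Delta:=\sup\{D_G(y,\hat y)\mid y\in\mathbb B(y_\rho,d)\}<\infty.$$

*Then each gap $\Gamma=\Gamma_\rho(z;\lambda,b)$ computed in Step 4 satisfies*

$$A\Gamma\le(\hat\Gamma+\Delta)\big(1+\chi\sqrt\Gamma/d\big). \tag{3.10}$$

*Every cycle ends after finitely many trials.*

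**Proof.** Put $e=\nabla G(v_y)-\nabla G(\hat y)$, so that $\mu=n+e$ and $\hat\lambda+\mu=A\lambda+e$. The affine function

$$T(y):=D_G(v_y,\hat y)+\langle e,y-v_y\rangle$$

is the tangent of the convex function $D_G(\cdot,\hat y)$ at $v_y$. Taking its supremum over $\mathbb B(y_\rho,d)$ gives

$$T(y_\rho)+d\|e\|\le\Delta. \tag{3.11}$$

We first bound $T(y_\rho)$ from below. By (3.2), (3.3) and (3.9),

$$\psi(x_\rho,v_y)=\psi(z_\rho)-D_G(y_\rho,\hat y)+T(y_\rho)+\langle n,y_\rho-v_y\rangle\le A\Phi_\rho(z_\rho)+T(y_\rho).$$

On the other hand, (3.8) gives $\psi(x_\rho,v_y)\ge\psi(v)\ge A\Phi_\rho(z_\rho)-\hat\Gamma$. Hence $T(y_\rho)\ge-\hat\Gamma$, and (3.11) yields

$$T(y_\rho)\le\Delta,\qquad\|e\|\le(\hat\Gamma+\Delta)/d. \tag{3.12}$$

Next, the definitions of $\lambda$ and $b$ give

$$\psi(v)\le\psi(x(\lambda),v_y)=A\big(m(\lambda)-b\big)+T(\mathcal Fx(\lambda))-q.$$

By (3.8),

$$q\ge\frac{\|A\lambda+e\|^2}{2\rho A}\ge\frac{A\|\lambda\|^2}{2\rho}+\frac{\langle e,\lambda\rangle}\rho.$$

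Insert these two estimates into $A\Phi_\rho(z)\le\psi(v)+\hat\Gamma$ and use (3.5). This gives

$$A\Gamma\le\hat\Gamma+T\big(\mathcal Fx(\lambda)-\lambda/\rho\big)\le\hat\Gamma+T(y_\rho)+\|e\|\chi\sqrt\Gamma.$$

Together with (3.12), this proves (3.10).

Since $G$ is continuous at $y_\rho$, some $d>0$ has $\Delta<\infty$. In an infinite cycle, Lemma 3.3 would give $A\to\infty$, and (3.10) would force $\Gamma\to0$. The test in Step 4 would then end the cycle. ∎

Number the cycles by $s=0,1,\dots$. Let $\rho_s,t_s,\hat x_s,\hat\Gamma_s$ be the quantities of cycle $s$, and put

$$\gamma_s:=\rho_st_s^2,\qquad B(t):=t^2+72\beta(t).$$

**Lemma 3.5.** *For every $s$,*

$$\hat\Gamma_s\le\gamma_s\le B(t_s),\qquad r_{\rho_s}\le t_s, \tag{3.13}$$

$$\|\hat x_s-u^*\|\le2\sqrt{2B(t_s)/\sigma},\qquad\operatorname{res}(\hat x_s)\le3t_s. \tag{3.14}$$

*Moreover, $t_s\to0$.*

**Proof.** For the initial $z$ we have $\hat\Gamma_0=\frac12\|Kz\|^2\le t_0^2=\gamma_0$. Since $x(0)$ minimizes $h$ on $\mathcal C_0$, the inequality $\Phi_1(z_1)\le\Phi_1(z)$ gives $r_1\le\|Kz\|\le t_0$. So (3.13) holds for $s=0$.

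Assume (3.13) for a cycle with parameters $\rho,t$, and let $z,\lambda,b$ be its final values. By (3.4) and Step 4, $\|Kz-Kz_\rho\|\le t/6$.

*Case 1: $t$ is halved.* Then $r_\rho\le t/3+t/6=t/2$. By Lemma 3.1,

$$\Gamma_\rho(z;\lambda,b)\le\rho(t/2)^2\le B(t)/4\le B(t/2).$$

*Case 2: $\rho$ is doubled.* Then $t/6<r_\rho\le t$. Hence $r_{2\rho}\le t$, and (3.6) gives $2\rho t^2\le72\rho r_\rho^2\le B(t)$. Also $\|Kz\|\le7t/6$, so (3.1) gives

$$\Gamma_{2\rho}(z;\lambda,b)\le\Gamma_\rho(z;\lambda,b)+\tfrac\rho2\|Kz\|^2\le\tfrac{50}{72}\rho t^2\le2\rho t^2.$$

This proves (3.13) by induction. By (3.4) and (3.6), both $\|\hat x_s-x_{\rho_s}\|$ and $\|x_{\rho_s}-u^*\|$ are at most $\sqrt{2B(t_s)/\sigma}$. By (3.4), $\operatorname{res}(\hat x_s)\le r_{\rho_s}+\sqrt2\,t_s$. This proves (3.14).

Finally, $\rho_st_s^2\le B(t_s)$ allows only finitely many doublings of $\rho$ at a fixed $t$. Hence $t$ is halved infinitely often. ∎

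These lemmas lead to our first main result.

**Theorem 3.1.** *Assume* (A1)–(A3), *and let $\{x^k\}_{k\ge1}\subseteq\mathcal C_0$ be generated by Algorithm 3.1.*

(i) *The sequence converges strongly to $u^*=P^{g_0}_\Omega(x^0)$, and $\operatorname{res}(x^k)=o(1/k)$.*

(ii) *If $(\mathrm R_p)$ and $(\mathrm H_\nu)$ hold, there is $c>0$ such that, for all $k\ge1$,*

$$\|x^k-u^*\|\le c\,k^{-\frac{2p}{4-p(1+\nu)}},\qquad\operatorname{res}(x^k)\le c\,k^{-\frac4{4-p(1+\nu)}}. \tag{3.15}$$

*If, moreover, $R\ge2\chi(t_0^2+72h^*)^{1/2}$, then $c$ depends only on $p$, $\nu$ and upper bounds for $1/\sigma$, $\|\mathcal F\|$, $\Lambda$, $M$ and $t_0$.*

**Proof.** Every cycle is finite, so strong convergence follows from Lemmas 3.1 and 3.5.

For the rates, assume $(\mathrm H_\nu)$. In part (i) we take $\nu=0$, as Remark 3.1 allows. The letter $c$ denotes constants that may change from line to line. Call cycle $s$ *regular* if $2\chi\sqrt{B(t_s)}\le R$. All but finitely many cycles are regular.

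*Length of a regular cycle.* Apply Lemma 3.4 with $d=\chi\sqrt{\gamma_s}$. By (3.5), (3.6) and (3.13),

$$\hat y\in\mathbb B(y_{\rho_s},d)\subseteq\mathbb B(\mathcal Fu^*,R).$$

Since $D_G(y,\hat y)\le\langle\nabla G(y)-\nabla G(\hat y),y-\hat y\rangle$, we get

$$\Delta\le M\big(2\chi\sqrt{\gamma_s}\big)^{1+\nu}.$$

If an accepted trial does not end the cycle, then $\Gamma>\gamma_s/72$, and (3.10) gives

$$A\le(\gamma_s+\Delta)\Big(\frac1\Gamma+\frac1{\sqrt{\gamma_s\Gamma}}\Big)\le81\,\frac{\gamma_s+\Delta}{\gamma_s}.$$

By (3.8), the number $k_s$ of accepted trials in the cycle therefore satisfies

$$k_s\le1+\frac{18\sqrt{\bar L(\gamma_s+\Delta)}}{t_s}\le c\,\frac{\gamma_s^{(1+\nu)/4}}{t_s}. \tag{3.16}$$

The last step uses $t_s^2\le\gamma_s\le B(t_0)$ and $\nu\le1$.

*Summation over cycles.* The tolerance takes the values $\tau_i=2^{-i}t_0$. Along the cycles with $t_s=\tau_i$, the numbers $\gamma_s$ double and do not exceed $B(\tau_i)$. The corresponding bounds (3.16) thus form a geometric progression. If trial $k$ belongs to a cycle with tolerance $\tau_l$, it follows that

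$$k\le\bar k+c\sum_{i=0}^l\frac{B(\tau_i)^{(1+\nu)/4}}{\tau_i}. \tag{3.17}$$

Here $\bar k<\infty$ counts the rejected trials and the trials in cycles that are not regular.

For (i), note that $l\to\infty$ as $k\to\infty$, and that $B(\tau_i)\to0$. Hence

$$k\tau_l\le\bar k\tau_l+c\sum_{i=0}^l2^{i-l}B(\tau_i)^{1/4}\longrightarrow0.$$

By (3.14), $\operatorname{res}(x^k)\le3\tau_l=o(1/k)$.

For (ii), condition $(\mathrm R_p)$ gives $B(\tau_i)\le(t_0^{2-p}+72\Lambda)\tau_i^p$. Then (3.17) yields $k\le c\,\tau_l^{-1+p(1+\nu)/4}$, that is,

$$\tau_l\le c\,k^{-4/(4-p(1+\nu))}.$$

By (3.14), $\|x^k-u^*\|\le c\,\tau_l^{p/2}$ and $\operatorname{res}(x^k)\le3\tau_l$. This proves (3.15).

Under the additional condition on $R$, every cycle is regular and $\bar k\le\log_2\bar L$. All the constants above then have the stated dependence. ∎

We now show that neither exponent in (3.15) can be improved. Take $N=1$ and

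$$\mathcal H_0=\mathcal C_0=\ell^2,\quad g_0=\tfrac12\|\cdot\|^2,\quad x^0=0,\quad\mathcal H_1=\ell^2\times\ell^2,\quad\mathcal F_1x=(x,0), \tag{3.18}$$

$$g_1(y',y'')=\tfrac12\|y'\|^2+\tfrac12\|y''\|^2+\tfrac1{1+\nu}\big(\eta^2+\|y'\|^2\big)^{(1+\nu)/2}, \tag{3.19}$$

where $\eta=0$ if $\nu>0$, and $\eta>0$ if $\nu=0$. The function $g_1$ is $1$-strongly convex and has a uniformly continuous gradient. It therefore satisfies (A2) and the assumptions of [11].

The elementary Hilbert space inequality $\big\|\|a\|^{\nu-1}a-\|b\|^{\nu-1}b\big\|\le2\|a-b\|^\nu$, applied to vectors of the form $(\eta,y')$, gives

$$\|\nabla g_1(y)-\nabla g_1(\bar y)\|\le\|y-\bar y\|+2\|y-\bar y\|^\nu, \tag{3.20}$$

independently of $\eta$.

A *deterministic method with $k$ projections* chooses $k$ points of $\mathcal H_1$ successively, receives their Bregman projections onto the unknown set $\mathcal C_1$, and returns a point $\bar x\in\mathcal H_0$. Each choice, and the output, may be an arbitrary function of the earlier answers and of all data other than $\mathcal C_1$.

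**Theorem 3.2.** *Let $p\in(0,1]$, $\nu\in[0,1]$, $k\ge1$, and put*

$$\delta:=(6k)^{-\frac{2p}{4-p(1+\nu)}}.$$

*Consider the data (3.18)–(3.19), with $\eta=0$ if $\nu>0$ and $\eta=\delta/2$ if $\nu=0$. For every deterministic method with $k$ projections, there is a bounded closed convex set $\mathcal C_1$ such that $\Omega=\{u^*\}$, $\|u^*\|\le1/2$, condition $(\mathrm R_p)$ holds with $\Lambda=1$, and the output satisfies*

$$\|\bar x-u^*\|\ge\tfrac14(6k)^{-\frac{2p}{4-p(1+\nu)}},\qquad\operatorname{res}(\bar x)\ge\tfrac18(6k)^{-\frac4{4-p(1+\nu)}}.$$

**Proof.** Put $\kappa=\delta^{\nu-1}$ and $\varepsilon=\delta^{2/p-1}\le1$. The choice of $\delta$ gives $\sqrt\kappa/\varepsilon=6k$. Hence the function $\theta$ of Lemma 2.1 satisfies $\varepsilon^2\le\theta\le\kappa$ on $\mathbb R$.

Let $S$ be multiplication by $\sqrt\theta$ on $E$, and let $f\in E$ be the constant function $\delta/2$. For linear isometries $U,V:E\to\ell^2$, define

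$$\mathcal C_1(U,V):=\big\{\big(Ux,\,VS(x-f)\big)\ \big|\ x\in E,\ \|x\|\le\delta/2\big\}.$$

*Regularity of these problems.* The set $\mathcal C_1(U,V)$ is bounded, closed and convex. Since $S$ is injective, $\Omega=\{u^*\}$ with $u^*=Uf$ and $\|u^*\|=\delta/2$.

For $u\in\ell^2$ and $x\in E$ we have $\|u-u^*\|\le\|u-Ux\|+\|S(x-f)\|/\varepsilon$. Consequently,

$$\|u-u^*\|\le\frac2\varepsilon\operatorname{res}(u). \tag{3.21}$$

Since $(\varepsilon\delta)^p=\delta^2$, we obtain

$$h^*-h(u)\le\min\Big\{\frac{\delta^2}8,\frac\delta2\|u-u^*\|\Big\}\le\delta^2\min\Big\{1,\frac{\operatorname{res}(u)}{\varepsilon\delta}\Big\}\le\operatorname{res}(u)^p.$$

So $(\mathrm R_p)$ holds with $\Lambda=1$.

*Form of a projection.* Represent a query point by the value $\xi=(\xi',\xi'')$ of $\nabla g_1$ at that point. Put $\varphi'=U^*\xi'$ and $\varphi''=V^*\xi''$. The answer is $(Ux,VS(x-f))$, where $x$ minimizes

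$$\tfrac12\|x\|^2+\tfrac12\|S(x-f)\|^2+\frac{(\eta^2+\|x\|^2)^{(1+\nu)/2}}{1+\nu}-\langle\varphi'+S\varphi'',x\rangle$$

over $\|x\|\le\delta/2$. We write $x=J(\varphi',\varphi'')$; the map $J$ does not depend on $U$ or $V$. The optimality condition reads

$$(\theta+\omega)x=\varphi'+\sqrt\theta\,\varphi''+\theta f\quad\text{for some }\omega\ge\kappa. \tag{3.22}$$

Indeed, if $x\ne0$, then $\omega$ equals $1+(\eta^2+\|x\|^2)^{(\nu-1)/2}$ plus the nonnegative multiplier of the ball constraint, and $\eta^2+\|x\|^2\le\delta^2$. If $x=0$, we may take $\omega=\kappa$.

*Choice of the isometries.* We construct finite-dimensional subspaces $W_i',W_i''\subset E$ and isometries $U_i:W_i'\to\ell^2$, $V_i:W_i''\to\ell^2$, starting from $W_0'=W_0''=\{0\}$. When the method makes its $i$th query $\xi_i$, set

$$x_i=J(U_{i-1}^*\xi_i',V_{i-1}^*\xi_i''),\qquad W_i'=W_{i-1}'+\mathbb Rx_i,\qquad W_i''=W_{i-1}''+\mathbb RS(x_i-f).$$

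Extend $U_{i-1}$ to an isometry $U_i$ that maps $W_i'\ominus W_{i-1}'$ into $\{\xi_1',\dots,\xi_i'\}^\perp$. Extend $V_{i-1}$ in the same way, using $\xi_1'',\dots,\xi_i''$. Give the method the answer $(U_ix_i,V_iS(x_i-f))$.

After $k$ answers, the method returns $\bar x$. Extend $U_k,V_k$ to isometries $U,V$ on $E$ such that $U(E\ominus W_k')$ is orthogonal to $\bar x$ and to all $\xi_i'$, and $V(E\ominus W_k'')$ is orthogonal to all $\xi_i''$. All these extensions exist because $E$ is separable and only finitely many directions of $\ell^2$ are excluded.

By construction, $U^*\xi_i'=U_{i-1}^*\xi_i'$ and $V^*\xi_i''=V_{i-1}^*\xi_i''$ for every $i$. The answers given are therefore the true Bregman projections onto $\mathcal C_1(U,V)$, and $\bar x$ is the output for this set. Also $U^*\bar x\in W_k'$.

*The error.* Let $\omega_i\ge\kappa$ be the number in (3.22) for $x_i$, and put $Q_i(t)=\prod_{l\le i}(t+\omega_l)$. We claim that

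$$W_i'\subseteq\Big\{\frac{P(\theta)}{Q_i(\theta)}\ \Big|\ \deg P\le i,\ P(0)=0\Big\},\qquad W_i''\subseteq\Big\{\frac{\sqrt\theta\,P(\theta)}{Q_i(\theta)}\ \Big|\ \deg P\le i\Big\}.$$

The claim is trivial for $i=0$, and the spaces on the right increase with $i$. If it holds for $i-1$, then (3.22) gives

$$x_i=\frac{P_1(\theta)+\theta P_2(\theta)+\frac\delta2\theta Q_{i-1}(\theta)}{Q_i(\theta)}$$

with $\deg P_1,\deg P_2\le i-1$ and $P_1(0)=0$. Hence $x_i$ and $\sqrt\theta(x_i-f)$ have the required forms, which proves the claim.

It follows that $f-U^*\bar x=\frac\delta2P(\theta)/Q_k(\theta)$ with $\deg P\le k$ and $P(0)=Q_k(0)$. By Lemma 2.1,

$$\|\bar x-u^*\|\ge\|U^*\bar x-f\|\ge\delta/4.$$

Finally, (3.21) gives $\operatorname{res}(\bar x)\ge\varepsilon\delta/8=\delta^{2/p}/8$. ∎

**Remark 3.2.** 1. The two theorems match on a class with fixed constants. The problems in Theorem 3.2 have $\sigma=\|\mathcal F\|=\Lambda=1$, $\chi=2$ and $h^*\le1/8$. Moreover, $\frac12\|\Pi(0)\|^2\le g_1(\mathcal Fu^*)-g_1(0)\le2$, so $t_0\le3$. By (3.20), condition $(\mathrm H_\nu)$ holds with $R=17$ and $M=36$. Hence (3.15) holds for all these problems with one constant $c=c(p,\nu)$.

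2. The lower bound is a worst-case statement. The hard set depends on $k$ and on the method. The generating function is fixed when $\nu>0$, and depends on $k$ when $\nu=0$.

3. Condition $(\mathrm R_p)$ does not involve $g_1$. With metric projections onto the same sets, Theorem 3.1 applies with $\nu=1$ and gives the uniform error $O(k^{-p/(2-p)})$. For $\nu<1$, this is polynomially smaller than the lower bound of Theorem 3.2. The loss is therefore caused by the generating function alone.

4. Letting $p\downarrow0$ in Theorem 3.2 shows that (A1)–(A3) alone give no uniform rate for $\|x^k-u^*\|$. This remains true for a fixed operator, fixed quadratic generating functions and $\|u^*-x^0\|\le1$.

## 4. Illustrations

The examples in this section are analytical. Table 1 lists special cases of the orders in Theorems 3.1 and 3.2.

**Table 1.** Optimal worst-case orders after $k$ Bregman projections onto each output set.

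| Stability | Output gradients | $\Vert x^k-u^*\Vert$ | $\operatorname{res}(x^k)$ |
|---|---|---|---|
| $(\mathrm R_1)$ | Lipschitz | $k^{-1}$ | $k^{-2}$ |
| $(\mathrm R_1)$ | $\nu$-Hölder | $k^{-2/(3-\nu)}$ | $k^{-4/(3-\nu)}$ |
| $(\mathrm R_1)$ | locally bounded | $k^{-2/3}$ | $k^{-4/3}$ |
| $(\mathrm R_p)$ | Lipschitz | $k^{-p/(2-p)}$ | $k^{-2/(2-p)}$ |
| $(\mathrm R_p)$ | locally bounded | $k^{-2p/(4-p)}$ | $k^{-4/(4-p)}$ |

The first row agrees with the known rates for metric projections [2,18].

**Example 4.1.** Let the spaces be finite-dimensional, let each $\mathcal C_j$ be a compact box in the open positive orthant, and let $g_j(y)=\sum_iy_i\log y_i$. Assume that $\Omega\ne\emptyset$ and that $x^0$ has positive entries.

This type of problem appears in the experiment of [11]. It is not covered by the theorem there, since the entropy is neither finite everywhere nor strongly convex on its domain. It does satisfy (A2), $(\mathrm H_1)$ and, by Remark 3.1, $(\mathrm R_1)$. Thus Algorithm 3.1 gives $\|x^k-u^*\|=O(1/k)$. The stopping quantity of [11], which equals $\operatorname{res}(x^k)^2/(N+1)$ on $\mathcal C_0$, is $O(k^{-4})$.

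**Example 4.2.** The algorithm of [11] does not attain the optimal order, even for Euclidean distances. Let its inertial bound be at most $1$, and let $\bar\gamma$ be its largest trial step size. Fix $k\ge1/(2\bar\gamma)$, put $a=(2\bar\gamma k)^{-1/2}$, and take

$$\mathcal H_0=\mathcal H_1=\mathcal C_0=\mathbb R,\qquad\mathcal F_1x=ax,\qquad\mathcal C_1=\{a^2\},\qquad x^0=x^1=0.$$

Then $u^*=a$, with multiplier $-1$. The iteration of [11] becomes

$$x^{i+1}=(1-\alpha_i)\big[(1-\gamma_ia^2)w^i+\gamma_ia^3\big],$$

where $\alpha_i\in(0,1)$, $\gamma_i\in(0,\bar\gamma]$, and $w^i$ is a convex combination of $x^i$ and $x^{i-1}$. By induction, $0\le x^i\le i\bar\gamma a^3$. Therefore

$$|x^k-u^*|\ge a/2=(8\bar\gamma k)^{-1/2}.$$

By Theorem 3.1, our Algorithm 3.1 has error $O(1/k)$ uniformly on this family.

## 5. Conclusion

We have given a Bregman projection algorithm for the consistent SFP-MOS that converges strongly under weaker assumptions than those of [11] and needs no problem constants. Under $(\mathrm R_p)$ and $(\mathrm H_\nu)$, its error is $O(k^{-2p/(4-p(1+\nu))})$. This order is worst-case optimal for deterministic Bregman projection methods in infinite dimensions, so it measures exactly the cost of giving up Lipschitz gradients. The lower bound does not cover randomized methods or spaces of fixed finite dimension.
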